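# ON THE FISHER INFORMATION OF A SIMULATOR FOR CATEGORICAL PROBABILITY DISTRIBUTIONS WITH RARE CATEGORIES

Claude

*Autonomous unpublished manuscript*

We determine the exact local asymptotic minimax risk for estimating the parameter of a categorical simulator from $n$ observations and $m$ adaptively chosen calls, on finite alphabets of any size. We assume that $n/m$ has a finite limit, that the scores are uniformly bounded and Lipschitz, that each call returns a fresh draw, and that an identifiability condition holds. The efficient information is the Fisher information in the list of parameter values at which the simulator reproduced an observation, multiplied by a calibration factor. The lower bound holds even if the model is known up to the names of the categories and a local shift of the parameter. One procedure, which does not know the model, attains it. Consequently, the maximum likelihood estimate can be reproduced uniformly over these perturbations if and only if $n/m\to0$ and a missing Fisher information tends to zero.

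Keywords: Fisher information, implicit maximum likelihood, Jensen–Shannon divergence, large alphabets, likelihood-free inference, local asymptotic minimax risk

Classification: 62B10, 62F12, 62L05

## 1. INTRODUCTION

### 1.1. Background: Maximum likelihood by means of a simulator

A categorical simulator takes a parameter $\theta$ and returns a symbol with distribution $P_\theta$. The probabilities themselves cannot be evaluated. One would like to recover from the simulator the accuracy of the maximum likelihood estimate (MLE).

Corander, Remes and Koski [3] approach this by minimizing the Jensen–Shannon divergence (JSD), in practice with the sequential optimization method of [7]. For a fixed alphabet they prove that the distributions fitted by minimum JSD and by maximum likelihood merge. Their experiments show a bias when some expected counts are small, and they anticipate this difficulty for large alphabets. The sequel [2] also keeps the alphabet fixed.

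Rare categories are common when the output is, e.g., a binary string. A simulator may then produce an observed symbol once or never, so that the likelihood of this symbol cannot be estimated. We ask how much Fisher information remains available, and how the calls should be spent to obtain it.

### 1.2. Rare categories and the information of a simulator

Attach to an observation its *match list*, the parameter values of the calls that returned the same symbol. Let $J(\nu)$ be the limiting Fisher information in this list when the calls are spread according to $m\nu$. Let $\theta_o$ be the true parameter and let $n/m\to\rho<\infty$. For models with uniformly bounded and Lipschitz scores, under the identifiability condition (4), we prove that $n$ times the local minimax squared error converges, in the sense of (6), to

$$
\inf_\mu\ \Big(1+\frac{\rho}{\mu\{\theta_o\}}\Big)\operatorname{tr}J(\mu+\rho\delta_{\theta_o})^{-1}.\tag{1}
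$$

The infimum is over probability measures on the parameter space, and the first factor is one if $\rho=0$. Calls at $\theta_o$ calibrate the estimate, while calls elsewhere show how the rare categories respond to the parameter. The term $\rho\delta_{\theta_o}$ accounts for matches among the observations themselves.

Two consequences follow under the same assumptions. Theorem 5.1 gives a necessary and sufficient condition for reproducing the MLE. Example 6.1 shows that concentrating the calls at the true parameter can make the risk infinite although (1) is finite.

If no category is rare, (1) is the classical bound multiplied by $1+\rho$. This variance is attained for fixed models by Nickl and Pötscher [14], and by Kaji, Manresa and Pouliot [9] with a variational form of JSD. For large alphabets the closest work known to us is that of Gerber and Polyanskiy [5], on worst-case orders of the sample sizes needed to decide between two simulators. Here the parameter is continuous, the calls are adaptive, and the constant is exact for each sequence of models. Forrow and Baker [4] optimize the allocation of simulations for a different target, the Monte Carlo error of a posterior expectation.

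Several ideas are borrowed. Comparison with a statistician who knows the distribution up to relabeling comes from [15, 16], and permutation mixtures with independent observations are studied in [8]. Our lower bound follows the Hájek–Le Cam method [17] and the missing information principle [13]. The procedure uses extrapolation in the manner of Good and Toulmin [6] and a conditional score in the sense of Lindsay [11].

### 1.3. Organization of the paper

Section 2 defines the match list and its information. Section 3 proves the lower bound, and Section 4 constructs the procedure that attains it. Equivalence with the MLE is characterized in Section 5. Section 6 contains three examples, and two auxiliary lemmas are proved in Appendix A.

## 2. CATEGORICAL SIMULATORS AND THE MATCH LIST

### 2.1. Models and procedures

Let $\Theta\subset\mathbb R^d$ be a fixed compact box and $\theta_o$ an interior point. A model $\mathbb M=\{P_\theta\mid\theta\in\Theta\}$ consists of distributions with full support on an alphabet of $k$ categories. We write $PF=\sum_xP(x)F(x)$.

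**Definition 2.1.** A model is *$L$-smooth* if, for each $x$, the function $\theta\mapsto\nabla\ln P_\theta(x)$ is bounded in norm by $L$ and is $L$-Lipschitz. A sequence $(\mathbb M_n)$ is *smooth* if all its members are $L$-smooth for one $L$.

The alphabets may vary with $n$ in any way, and there is no lower bound on the probabilities. For example, a soft-max model $P_\theta(x)\propto q(x)e^{g_x(\theta)}$ is smooth for any positive weights $q$, if the first two derivatives of the $g_x$ are uniformly bounded. Smoothness makes $\theta\mapsto P_\theta$ Lipschitz in the Chan–Darwiche metric [1], and $P_\theta(x)/P_{\theta'}(x)\le C_o:=e^{L\operatorname{diam}\Theta}$.

Throughout, $m=m_n$ and $n/m\to\rho\in[0,\infty)$. A *procedure* sees $n$ i.i.d. observations, makes $m$ calls and returns an estimate $\widehat\theta_n$. A call at $\vartheta\in\Theta$ returns one fresh draw from $P_\vartheta$. The choice of $\vartheta$ may depend on the observations, earlier outputs and independent randomization. Unneeded calls are made arbitrarily and ignored. The *design* $\mu_n$ is the empirical distribution of the $m$ chosen parameters.

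### 2.2. Profiles

The *type* of a category $x$ is the pair

$$
\lambda_x=mP_{\theta_o}(x),\qquad r_x(\theta)=P_\theta(x)/P_{\theta_o}(x).
$$

Let $\mathcal R_L$ be the set of positive functions $r$ with $r(\theta_o)=1$ such that $\nabla\ln r$ is bounded by $L$ and is $L$-Lipschitz. It is compact in $C^1(\Theta)$. Let $G_n$ be the distribution on $[0,\infty]\times\mathcal R_L$ of the type of $X\sim P_{\theta_o}$.

**Definition 2.2.** A smooth sequence has *profile* $G$ at $\theta_o$ if $G_n\to G$ weakly.

By compactness, every smooth sequence has a subsequence with a profile. For $(\lambda,r)\sim G$, the score is $s=\nabla r(\theta_o)$ and the Fisher information is $I=E[ss^T]$. Likewise $s_x=\nabla r_x(\theta_o)$.

### 2.3. The information in a match list

Let $\nu$ be a finite measure on $\Theta$, and write $\nu(r)=\int r\,d\nu$. Draw $(\lambda,r)$ from $G$. If $\lambda=\infty$, we observe $r$. If $\lambda<\infty$, we observe only this fact and a Poisson process $\Pi$ on $\Theta$ with intensity $\lambda r(t)\nu(dt)$. This process is the *match list*. Let $\bar s$ be the conditional mean of $s$ given what is observed, and set

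$$
J(\nu)=E[\bar s\bar s^T],\qquad M(\nu)=I-J(\nu)=E[(s-\bar s)(s-\bar s)^T].\tag{2}
$$

Under $P_\theta$ the limiting law of the type is $r(\theta)G$, so $J(\nu)$ is the Fisher information of this experiment.

For a probability measure $\mu$ on $\Theta$, put $a(\mu)=\mu\{\theta_o\}/(\mu\{\theta_o\}+\rho)$ if $\rho>0$, and $a(\mu)=1$ if $\rho=0$. Define

$$
\mathcal I(\mu)=a(\mu)J(\mu+\rho\delta_{\theta_o}),\qquad R=\inf_\mu\operatorname{tr}\mathcal I(\mu)^{-1},\tag{3}
$$

where the trace is $+\infty$ for a singular matrix. This is the quantity (1).

To attain $R$ we need the following identifiability condition: for some $c>0$,

$$
E\big[\,|r(\theta)-1|\,;\ \lambda>0\big]\ge c|\theta-\theta_o|\quad\text{for all }\theta\in\Theta.\tag{4}
$$

If $k=O(m)$, then $G(\lambda=0)=0$, because $G_n(\lambda\le\varepsilon)\le\varepsilon k/m$. The left side of (4) is then the limit of the variation distance $V(P_\theta,P_{\theta_o})=\sum_x|P_\theta(x)-P_{\theta_o}(x)|$.

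## 3. A LOWER BOUND FOR ALL PROCEDURES

### 3.1. The local risk

Fix a smooth function $\beta:\mathbb R^d\to[0,1]$ with compact support, equal to one near the origin. Set $\beta_n(\theta)=\beta(n^{1/5}(\theta-\theta_o))$. For $z=(h,g)\in\mathbb R^{2d}$ and a permutation $\sigma$ of the alphabet, consider the simulator and true parameter

$$
P^{g,\sigma}_\theta(\sigma(x))=P_{\theta+\beta_n(\theta)g/\sqrt m}(x),\qquad \theta_z=\theta_o+\frac h{\sqrt n}-\frac g{\sqrt m}.\tag{5}
$$

For bounded $z$, the shift and its first two derivatives tend to zero. Hence these models again form smooth sequences with profile $G$. For large $n$, the observations are relabeled draws from $P_{\theta_o+h/\sqrt n}$. We define

$$
\operatorname{Risk}(\widehat\theta)=\lim_{b\to\infty}\liminf_{n\to\infty}\ \sup_{|z|\le b,\ \sigma}E_{z,\sigma}\min\{b,\ n|\widehat\theta_n-\theta_z|^2\}.\tag{6}
$$

Methods based on $\phi$-divergences between empirical distributions ignore the names of the categories, so their risk does not depend on $\sigma$.

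**Theorem 3.1.** Let $(\mathbb M_n)$ be smooth with profile $G$. Every procedure, even one that knows $(\mathbb M_n)$ and $\theta_o$, satisfies
$$\operatorname{Risk}(\widehat\theta)\ge R.$$
If for $z=0$ its design converges weakly in probability to a fixed $\mu$, uniformly in $\sigma$, then $\operatorname{Risk}(\widehat\theta)\ge\operatorname{tr}\mathcal I(\mu)^{-1}$. When $\rho=0$, both statements remain true with (6) restricted to $g=0$.

We shall permute the rare categories within small blocks. This makes the likelihood a product over blocks, even for adaptive calls.

### 3.2. Hiding the rare categories

Given disjoint subsets of the alphabet, called *blocks*, let $\sigma$ permute each block uniformly and independently and fix all other categories. A draw $Y$ is seen through its *label* $\sigma(Y)$.

A *Poisson table* with design $\nu$ consists of one call at each point of a Poisson process with intensity $m\nu$. The lists of the categories are then independent Poisson processes with intensities $\lambda_xr_x\nu$.

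**Lemma 3.2.** The function $M(\nu)$ is weakly continuous. For every $\varepsilon>0$ there is a constant $C$ such that, for all large $n$, there are at most $m$ blocks $B$, each with $P_{\theta_o}(B)\le C/m$, with the following property.

Let $|v|=1$ and $\nu(\Theta)\le\rho+2$. Let $X\sim P_{\theta_o}$ be independent of a Poisson table with design $\nu$. Let $\mathcal L$ consist of the parameters and labels in the table and the label of $X$. Then

$$
E\operatorname{Var}(v^Ts_X\mid\mathcal L)\ge v^TM(\nu)v-\varepsilon.\tag{7}
$$

P r o o f. *Step 1.* For $T<\infty$ and a finite measure $\Gamma$ on $\mathcal T=[0,T]\times\mathcal R_L$, put

$$
\mathcal E(\Gamma,\nu)=\sum_{N\ge0}\frac1{N!}\int_{\Theta^N}\Big[\min_{|c|\le L}\int(v^Ts-c)^2\prod_{j=1}^N\lambda r(t_j)\,d\Gamma\Big]\nu^{\otimes N}(dt).
$$

The bracket is continuous in $(v,\Gamma,t)$ and is at most $4L^2(C_oT)^N\Gamma(\mathcal T)$. Hence $\mathcal E$ is jointly continuous in $(v,\Gamma,\nu)$. By compactness it is uniformly continuous when the masses are bounded.

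Let $G^\nu$ be the restriction of $e^{-\lambda\nu(r)}G$ to $\mathcal T$. Then $\mathcal E(G^\nu,\nu)$ is the minimum of $E[(v^Ts-f(\Pi))^2;\lambda\le T]$ over $|f|\le L$. The same minimum on $\{\lambda<\infty\}$ is $v^TM(\nu)v$. Therefore

$$
0\le v^TM(\nu)v-\mathcal E(G^\nu,\nu)\le4L^2G(T<\lambda<\infty).\tag{8}
$$

Letting $T\to\infty$ proves that $M$ is continuous. Now fix $T$ with $G(\lambda=T)=0$ such that the right side of (8) is below $\varepsilon/2$.

*Step 2.* Split $\mathcal T$ into finitely many Borel sets of diameter at most $\eta$. Take $b=\lceil m/K\rceil$ blocks, where $K\ge1$ is a constant. For each set, deal its categories one at a time to a block that has so far received the least probability from this set. The probabilities received differ by at most $T/m$. For $U\subseteq B$ let

$$
G_U=b\sum_{x\in U}P_{\theta_o}(x)\,\delta_{(\lambda_x,r_x)}.
$$

On each of the sets, the masses of $G_B$ and $G_n$ differ by at most $bT/m\le2T/K$ for large $n$.

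Let $U$ be the set of categories of $B$ absent from the table. They are absent independently, with probabilities $e^{-\lambda_x\nu(r_x)}$. For $|f|\le1$, the integral $\int f\,dG_U$ has mean $\int fe^{-\lambda\nu(r)}dG_B$ and variance at most $2TG_B(\mathcal T)/K$. The functions $e^{-\lambda\nu(r)}$ are equicontinuous on $\mathcal T$.

Take $\eta$ small, then $K$ large, then $n$ large. Then $G_B(\mathcal T)\le2$, so $P_{\theta_o}(B)\le2K/m$. Moreover $G_U$ is as close to $G^\nu$ as we wish, weakly in probability and uniformly in $B$ and $\nu$. By Step 1 we can arrange that

$$
E\,\mathcal E(G_U,\nu)\ge v^TM(\nu)v-\varepsilon.\tag{9}
$$

*Step 3.* Suppose that $X\in B$. Reveal the list $\Pi$ of $X$ and the true categories of all outputs different from $X$. The labels can be generated from this information by independent randomization, so revealing it can only decrease the expected conditional variance.

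Let $U'$ be the set of categories of $B$ that have not been named. The probability that $x$ has an empty list is also the exponential factor in the density of its list. Thus the joint law of $X=x$, $\Pi=\{t_1,\dots,t_N\}$ and $U'=u$ is

$$
P_{\theta_o}(x)\,[x\in u]\,\prod_{j=1}^N\lambda_xr_x(t_j)\,\frac{\nu^{\otimes N}(dt)}{N!}\,\Pr(U=u).
$$

Given $U'$, the other revealed lists are independent of $(X,\Pi)$. The minimal mean squared error on $\{X\in B\}$ is therefore $b^{-1}E\,\mathcal E(G_U,\nu)$. Summing over the blocks and using (9) gives (7). □

### 3.3. Adaptive calls

Fix $\varepsilon$ and these blocks, and run a procedure with $z=0$ and the random permutation $\sigma$. Number the draws $Y_1,\dots,Y_{n+m}$, observations first. Let $\vartheta_t$ be the parameter of draw $t$, with $\vartheta_t=\theta_o$ for $t\le n$. The record $\mathcal O$ consists of all labels and the randomization of the procedure.

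Put $\bar\beta_n=\int\beta_n\,d\mu_n$. Let $a_n=m\bar\beta_n/(m\bar\beta_n+n)$ if $\rho>0$, and $a_n=1$ if $\rho=0$. Define the $\mathcal O$-measurable weights

$$
\omega_t=\begin{cases}a_n,&t\le n,\\ -(1-a_n)\beta_n(\vartheta_t),&t>n,\end{cases}\qquad\Omega_n=\frac1n\sum_t\omega_t^2.\tag{10}
$$

For $\rho>0$ the weights sum to zero. Since $\beta_n^2\le\beta_n$, we have $\Omega_n\le a_n$ in both cases.

**Lemma 3.3.** For $|v|=1$, let $\varphi_B=\operatorname{Var}\big(\sum_{t:Y_t\in B}\omega_tv^Ts_{Y_t}\mid\mathcal O\big)$. Then

$$
\frac1n\sum_B\varphi_B\ge\Omega_n\big(v^TM(\mu_n+\rho\delta_{\theta_o})v-\varepsilon\big)-o_P(1).\tag{11}
$$

P r o o f. Each $\vartheta_t$ is a function of the earlier record. Hence the posterior law of $\sigma$ is a product over blocks. Explicitly, $\varphi_B$ is the variance of $\sum_{t:Y_t\in B}\omega_tv^Ts_{\tau(Y_t)}$, where the permutation $\tau$ of $B$ has probabilities proportional to $\prod_{t:Y_t\in B}P_{\vartheta_t}(\tau(Y_t))$. This formula defines $\varphi_B$ for any collection of weighted draws.

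If $N_B$ draws fall in $B$, then $\varphi_B\le L^2N_B^2$. Moving their parameters and weights by $O(\eta)$ changes the law of $\tau$ by $O(\eta N_B)$ in variation, and so changes $\varphi_B$ by $O(\eta N_B^3)$. No implied constant in this proof depends on $\eta$.

Extend the observations to an infinite i.i.d. sequence. If $\rho>0$, call all blocks *active*. If $\rho=0$, call a block active when it contains one of the first $2n$ terms. There are $O(n)$ active blocks, and $\varphi_B=0$ for the others. Each draw falls in a given block with conditional probability $O(1/m)$. Comparison with binomial variables gives

$$
E\sum_{B\text{ active}}N_B^4=O(n).\tag{12}
$$

*Step 1: Coupling.* Fix $0<\eta<1$. Round the pairs $(\vartheta_t,\beta_n(\vartheta_t))$ of the calls by at most $\eta$ to finitely many sites $(\vartheta^j,\beta^j)$, $j\le q$. We round a neighborhood of $\theta_o$ to $\theta_o$, and the value $\beta=0$ to $0$. For large $n$ we need only sites with $\vartheta^j=\theta_o$ or $\beta^j=0$.

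As is usual in bandit problems, prepare for each site an independent i.i.d. stack from $P_{\vartheta^j}$. Couple each call maximally with the next unused element of its stack. By smoothness, the conditional probability that the two differ and one of them lies in a given block is $O(\eta/m)$. The expected number of active blocks affected is $O(\eta n)$.

Let $\widehat w_j$ be the fraction of calls at site $j$, rounded down to a multiple of $\eta/q$. The vector $\widehat w$ has finitely many possible values $w$. For each $w$, form a table from the first $\operatorname{Poi}(n)$ terms of the observation sequence and the first $\operatorname{Poi}(mw_j)$ elements of stack $j$, with independent Poisson lengths. This is a Poisson table with design

$$
\nu_w=\frac nm\delta_{\theta_o}+\sum_jw_j\delta_{\vartheta^j}.
$$

Define $a_w$ and the weights as in (10), using $\beta^j$ and $\bar\beta_w=\sum_jw_j\beta^j$. Write $\varphi^w_B$ for the block variances, and $n\Omega_w$ for the expected sum of squared weights.

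*Step 2: A fixed table.* The blocks are now independent, and $\sum_BE(\varphi_B^w)^j=O(n)$ for $1\le j\le4$. By Chebyshev's inequality,

$$
\frac1n\sum_B(\varphi_B^w-E\varphi_B^w)=o_P(1),\qquad\Pr\Big(\sum_B(\varphi_B^w)^2>Cn\Big)\to0.\tag{13}
$$

Expand $\varphi_B^w$ into variances and covariances. All nonzero weights belong to draws at $\theta_o$. If $\rho>0$, then given all parameters and categories, the weights of the draws at $\theta_o$ are i.i.d. with mean zero. The law of $\tau$ does not depend on them, so the covariance terms have mean zero. If $\rho=0$, these terms come from pairs of observations in one block, whose expected number is $O(n^2/m)=o(n)$.

For the variance terms we use Mecke's formula [10, Thm 4.1]: a Poisson process $\Xi$ with intensity $\Lambda$ satisfies $E\sum_{y\in\Xi}f(y,\Xi)=\int Ef(y,\Xi+\delta_y)\Lambda(dy)$. Together with Lemma 3.2, it gives

$$
\frac1n\sum_BE\varphi_B^w=\Omega_wE\operatorname{Var}(v^Ts_X\mid\mathcal L)+o(1)\ge\Omega_w\big(v^TM(\nu_w)v-\varepsilon\big)+o(1).\tag{14}
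$$

As there are finitely many $w$, (13) and (14) hold for all of them simultaneously.

*Step 3: Comparison.* With probability tending to one, the rounded draws and the table for $\widehat w$ differ only in three ways:

- the coupling has failed;
- an element has a position within $\eta m/q$ of $m\widehat w_j$ in stack $j$;
- an observation lies between positions $n$ and $\operatorname{Poi}(n)$.

For each fixed $w$, the second kind comprises $O(\eta m)$ elements. Each falls in an active block with probability $O(n/m)$, so $O(\eta n)$ of them do, with probability tending to one. The third kind comprises $O_P(\sqrt n)$ draws.

On the affected blocks apply the Cauchy–Schwarz inequality with (12) and (13). On the other active blocks apply the bound $O(\eta N_B^3)$, noting that $a_{\widehat w}-a_n=O(\eta)$. It follows that $n^{-1}\sum_B|\varphi_B-\varphi_B^{\widehat w}|\to0$ in probability as first $n\to\infty$ and then $\eta\to0$.

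In the same limit, $\Omega_{\widehat w}-\Omega_n\to0$ and $M(\nu_{\widehat w})-M(\mu_n+\rho\delta_{\theta_o})\to0$, by uniform continuity of $M$. Now (13) and (14) give (11). □

### 3.4. Proof of Theorem 3.1

Expectations refer to $z=0$ and the random $\sigma$. We may assume that the risk is finite. The supremum in (6) increases with $b$, so there is a subsequence along which its upper limit is at most $\operatorname{Risk}(\widehat\theta)$ for every $b$. We work along it.

*Step 1: The likelihood ratio.* Put $\delta_t=h/\sqrt n$ for $t\le n$, and $\delta_t=\beta_n(\vartheta_t)g/\sqrt m$ for $t>n$. Then $\sum_t|\delta_t|^2\le|z|^2$ and $\max_t|\delta_t|\to0$. The likelihood ratio of the record is $\Lambda_n(z)=E[e^\ell\mid\mathcal O]$, where

$$
\ell=\sum_t\ln(1+e_t),\qquad e_t=\frac{P_{\vartheta_t+\delta_t}(Y_t)}{P_{\vartheta_t}(Y_t)}-1.
$$

The $e_t$ are martingale differences of size $O(|\delta_t|)$. Hence $E\Lambda_n(z)^2\le Ee^{2\ell}=O(1)$. The linear parts $\delta_t^T\nabla\ln P_{\vartheta_t}(Y_t)$ are also martingale differences, and they differ from $e_t$ by $O(|\delta_t|^2)$. Moreover $\delta_t\ne0$ only when $\vartheta_t-\theta_o=O(n^{-1/5})$. Taylor's formula gives

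$$
\ell=z^TS_n^*-\frac12\sum_t\delta_t^TI\delta_t+o_{L^1}(1),
$$

where $z^TS_n^*$ is the sum of the linear parts and $E|S_n^*|^2=O(1)$.

Let $\ell_B$ be the part of $\ell$ from block $B$, and let $\zeta_B=\sum_{t:Y_t\in B}|\delta_t|$. Then $|\ell_B|\le L\zeta_B$, and $\ell_B$ differs from $\sum_{t:Y_t\in B}\delta_t^Ts_{Y_t}$ by $o(1)\zeta_B$. The number of observations in a block has moments $O(n/m)$, and the number of outputs has bounded moments. Thus $E\sum_B\zeta_B^2=O(1)$ and $E\sum_B\zeta_B^3\to0$. We also have

$$
\ln E[e^{\ell_B}\mid\mathcal O]=E[\ell_B\mid\mathcal O]+\tfrac12\operatorname{Var}(\ell_B\mid\mathcal O)+O(\zeta_B^3).
$$

The blocks are conditionally independent, and draws outside them are known. With $S_n=E[S_n^*\mid\mathcal O]$ we obtain

$$
\ln\Lambda_n(z)=z^TS_n-\tfrac12z^TQ_nz+o_P(1),\tag{15}
$$

where the symmetric matrices $Q_n$ are tight and are defined by

$$
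z^TQ_nz=\sum_t\delta_t^TI\delta_t-\sum_B\operatorname{Var}\Big(\sum_{t:Y_t\in B}\delta_t^Ts_{Y_t}\Bigm|\mathcal O\Big).
$$

*Step 2: A least favorable direction.* Let $\mathsf D_nv=(a_nv,\,-(1-a_n)\sqrt{m/n}\,v)$. For $z=\mathsf D_nv$ we have $\delta_t=\omega_tv/\sqrt n$. By Lemma 3.3 and $\Omega_n\le a_n\le1$, for $|v|=1$,

$$
v^T\mathsf D_n^TQ_n\mathsf D_nv\le a_nv^TJ(\mu_n+\rho\delta_{\theta_o})v+\varepsilon+o_P(1).
$$

Regard $\sqrt n(\widehat\theta_n-\theta_o)$ as a point of the one-point compactification of $\mathbb R^d$. Along a further subsequence, it converges in law jointly with $(S_n,Q_n,a_n,\mathsf D_n,\mu_n)$. Denote the limit by $(\widehat h,S,Q,a,\mathsf D,\mu)$.

The supports of $\beta_n$ shrink to $\theta_o$, so $a\le a(\mu)$ almost surely. Also $\sqrt n(\theta_z-\theta_o)\to\mathsf Hz:=h-\sqrt\rho\,g$. Thus, almost surely,

$$
\mathsf H\mathsf D=\mathrm{Id},\qquad\mathsf D^T(Q+\varepsilon\,\mathrm{Id})\mathsf D\preceq\mathcal I(\mu)+C_\rho\varepsilon\,\mathrm{Id},\tag{16}
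$$

where $C_\rho$ depends only on $\rho$.

*Step 3: The Bayes risk.* Let $\Lambda(z)=\exp(z^TS-z^TQz/2)$. By (15) and uniform integrability, for every $z$,

$$
E\Lambda(z)=1,\qquad E\big[|\widehat h-\mathsf Hz|^2\Lambda(z)\big]\le\operatorname{Risk}(\widehat\theta).
$$

Integrate over $z\sim N(0,\varepsilon^{-1}\mathrm{Id})$. The integral $Z$ of $\Lambda(z)$ has mean one, so $Q+\varepsilon\,\mathrm{Id}$ is positive definite almost surely. The posterior of $z$ is normal with this precision matrix. Therefore

$$
\operatorname{Risk}(\widehat\theta)\ge E\big[Z\operatorname{tr}\mathsf H(Q+\varepsilon\,\mathrm{Id})^{-1}\mathsf H^T\big]\ge E\big[Z\operatorname{tr}(\mathcal I(\mu)+C_\rho\varepsilon\,\mathrm{Id})^{-1}\big].
$$

The second inequality uses (16) and the projection inequality $A^{-1}\succeq\mathsf D(\mathsf D^TA\mathsf D)^{-1}\mathsf D^T$ for $A\succ0$.

Since $EZ=1$, the last expression is at least the infimum of the trace over all designs. If the limiting design is fixed, it equals the trace at that design. The matrices $\mathcal I(\mu)$ form a bounded set, so the infimum converges to $R$ as $\varepsilon\to0$. This proves both bounds. If $\rho=0$, the same proof applies with $z=h$ and $\mathsf D=\mathsf H=\mathrm{Id}$. □

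## 4. A PROCEDURE THAT ATTAINS THE BOUND

**Theorem 4.1.** There is a procedure, depending only on $\Theta$ and $(m_n)$, with the following property. Let $(\mathbb M_n)$ be any smooth sequence whose profile at an interior point $\theta_o$ satisfies (4), and let the true parameters satisfy $\theta_n\to\theta_o$. Then $R<\infty$ and

$$
\sqrt n(\widehat\theta_n-\theta_n)=\xi_n+o_P(1),\qquad E\xi_n=0,\qquad\limsup_nE|\xi_n|^2\le R.\tag{17}
$$

In particular, $\operatorname{Risk}(\widehat\theta)=R$.

The procedure uses a small part of the budget to locate the parameter and compare designs. It spends the rest on one correction step.

### 4.1. Learning from a small part of the budget

Let $\mathcal C_q$ consist of the functions on $[0,\infty)^q$ of the form $f(y)=\tilde f(y/(1+|y|_1))$, with $\tilde f$ continuous on $\{y\ge0:|y|_1\le1\}$. We use the supremum norm. For $f\in\mathcal C_q$, the function $f(\lambda r(t_1),\dots,\lambda r(t_q))$ extends continuously to $\lambda=\infty$.

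For positive weights $w$, put $\mathsf P_wf(y)=Ef(N)$, where the $N_j\sim\operatorname{Poi}(w_jy_j)$ are independent. By Lemma A.1, $\mathsf P_w$ maps $\mathcal C_q$ onto a dense subspace of itself. For $\psi\in\mathcal C_q$ and $\mathbf t\in\Theta^q$, set

$$
u_{\psi,\mathbf t}(\theta)=\sum_x\psi\big(mP_{t_1}(x),\dots,mP_{t_q}(x)\big)P_\theta(x).
$$

**Lemma 4.2.** Fix $L$, $\psi$ and $\eta>0$. With at most $\eta m$ calls one can construct a function $F$ on the alphabet, bounded by a constant, such that $\theta\mapsto P_\theta F$ is within $\eta$ of $u_{\psi,\mathbf t}$ in $C^1(\Theta)$. With at most $\eta m$ further calls one can estimate $u_{\psi,\mathbf t}$ and its gradient at a given point to within $2\eta$. Both statements hold with probability tending to one, uniformly over $L$-smooth models and the points involved.

P r o o f. Put $w_j=\eta/(2q)$ and choose $f$ with $\|\mathsf P_wf-\psi\|_\infty\le\eta/(2+2L)$. Make $\operatorname{Poi}(mw_j)$ calls at $t_j$, and let $F(x)=f(N_x)$, where $N_x$ is the vector of counts of $x$. If the budget would be exceeded, which has vanishing probability, take $F=0$.

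Ignoring this event, the mean of $P_\theta F$ is within $\eta/2$ of $u_{\psi,\mathbf t}$ in $C^1$. The $F(x)$ are independent, so the variances of $P_\theta F$ and its gradient are at most a constant times $\max_xP_\theta(x)\operatorname{Var}F(x)$. This tends to zero: either $P_\theta(x)\le T/m$, or $\operatorname{Var}F(x)$ is small for large $T$ by Lemma A.1. Equicontinuity makes the convergence uniform in $\theta$.

The gradient of $P_\theta F$ has a fixed Lipschitz constant. Sample means and finite differences with a small fixed step therefore give the second statement. □

Let $\psi_o(y_1,y_2)=(y_1-y_2)/(1+y_1+y_2)$. Fix increasing finite sets $\Theta_\kappa$ with dense union in $\Theta$. Let $u_\kappa$ be the vector of the functions $u_{\psi_o,(t,t')}$ with $t,t'\in\Theta_\kappa$. We call $(\mathbb M,\theta)$ *$\kappa$-regular* if $\mathbb M$ is $\kappa$-smooth and

$$
|u_\kappa(\theta')-u_\kappa(\theta)|\ge|\theta'-\theta|/\kappa\quad\text{for all }\theta'\in\Theta.\tag{18}
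$$

This property persists when $\kappa$ increases.

**Lemma 4.3.** Under the assumptions of Theorem 4.1, there is a $\kappa$ such that $(\mathbb M_n,\theta_n)$ is $\kappa$-regular for all large $n$. Moreover $R<\infty$.

P r o o f. Let $\chi$ be either $r(\theta)-1$ with $\theta\ne\theta_o$, or $v^Ts$ with $v\ne0$. By (4), $G(\chi\ne0,\lambda>0)>0$. Consequently

$$
t\mapsto E[\chi\,\psi_o(\lambda r(t),\lambda)]\quad\text{is not identically zero.}\tag{19}
$$

Indeed, in the first case it is positive at $t=\theta$. In the second, its derivative at $\theta_o$ in direction $v$ is $E[(v^Ts)^2\lambda/(1+2\lambda)]>0$.

If the first assertion fails, there are $\theta'_n$, along a subsequence, that violate (18) with $\kappa\to\infty$. Along a further subsequence, $(r(\theta_n')-r(\theta_n))/|\theta_n'-\theta_n|$ converges uniformly on $\mathcal R_L$ to a positive multiple of some $\chi$ as above. Then $E[\chi\,\psi_o(\lambda r(t),\lambda r(t'))]=0$ for a dense set of pairs $(t,t')$, and so for all pairs. This contradicts (19).

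Next let $\mu$ have atoms at $\theta_o$ and at each point of a dense set. Suppose that $v^T\mathcal I(\mu)v=0$ with $v\neq0$. Then $v^Ts=0$ on $\{\lambda=\infty\}$. On $\{\lambda<\infty\}$, the variable $v^Ts$ is orthogonal to every bounded function of the counts of $\Pi$ at $\theta_o$ and at another atom $t$. By the density in Lemma A.1, $E[v^Ts\,\psi_o(\lambda r(t),\lambda)]=0$. This again contradicts (19). □

### 4.2. A countable family of rules

A *rule* $\alpha$ consists of a fraction $\gamma\in(0,1)$, positive weights $w_0,\dots,w_q$ with sum less than one, points $t_1,\dots,t_q\in\Theta$, and a function $f\in(\mathcal C_{q+1})^d$. Put

$$
w^+=(w_0+\gamma\rho,w_1,\dots,w_q),\qquad y_x=m\big(P_\theta(x),P_{t_1}(x),\dots,P_{t_q}(x)\big),
$$

and define

$$
A_\alpha(\theta)=\sum_x\mathsf P_{w^+}f(y_x)\,\nabla P_\theta(x)^T,\qquad W_\alpha(\theta)=\Big(\frac1\gamma+\frac\rho{w_0}\Big)\sum_x\big(\mathsf P_{w^+}|f|^2\big)(y_x)\,P_\theta(x).\tag{20}
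$$

If $\|A_\alpha-\mathrm{Id}\|<1$ in operator norm, the *cost* of the rule is $W_\alpha/(1-\|A_\alpha-\mathrm{Id}\|)^2$. We fix a sequence of rules that is dense for each $q$.

**Lemma 4.4.** Under the assumptions of Theorem 4.1, for every $\varepsilon>0$ the sequence contains a rule such that, for all large $n$, $\|A_\alpha(\theta_n)-\mathrm{Id}\|\le1/4$ and the cost at $\theta_n$ is at most $R+\varepsilon$.

P r o o f. For a fixed rule, the quantities (20) at $\theta_n$ converge to $E[f(N)s^T]$ and $(1/\gamma+\rho/w_0)E|f(N)|^2$. Here $N$ is the vector of counts of a match list with design

$$
\nu'=(w_0+\gamma\rho)\delta_{\theta_o}+\sum_{j\ge1}w_j\delta_{t_j}.
$$

On $\{\lambda=\infty\}$, $f(N)$ means the limit of $f$ in the direction $(w_0^+,w_1r(t_1),\dots,w_qr(t_q))$. These limits are continuous in the ingredients of the rule. It is therefore enough to construct a suitable rule without requiring that it belong to the sequence.

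Choose $\mu$ nearly optimal in (3), and let $\nu=\mu+\rho\delta_{\theta_o}$. On $\{\lambda<\infty\}$, approximate $\bar s$ in $L^2$ by a bounded continuous function $\phi(\Pi)$ that vanishes on long lists. Then $E[\phi s^T;\lambda<\infty]$ and $E[\phi\phi^T;\lambda<\infty]$ are close to $E[\bar s\bar s^T;\lambda<\infty]$. Both are weakly continuous in the design.

Choose $\nu'$ as above, with distinct points, weakly close to $\nu$, and with $1/\gamma+\rho/w_0$ close to $1/a(\mu)$. Include, with small weights, the points $t_l=\theta_o+\eta\mathbf e_l$, $l\le d$, where $\mathbf e_l$ are the coordinate vectors. Under $\nu'$, $\phi(\Pi)=f_1(N)$ for a continuous $f_1$ with compact support.

It remains to treat $\lambda=\infty$. The directions that occur there form a compact subset of the open simplex. On it define

$$
\phi^\infty_l(y)=\eta^{-1}\ln\frac{y_lw_0^+}{y_0w_l}.
$$

Its value is $\eta^{-1}\ln r(t_l)=s_l+O(\eta)$. Extend $\phi^\infty$ continuously to the closed simplex. Let $f_2(y)$ be $\phi^\infty(y/|y|_1)$ times a continuous cutoff that rises from zero to one on $T\le|y|_1\le T+1$. As $T\to\infty$, $f_2(N)\to0$ in $L^2$ on $\{\lambda<\infty\}$.

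For $f_3=f_1+f_2$, both $E[f_3(N)s^T]$ and $E[f_3(N)f_3(N)^T]$ are thus as close to $J(\nu)$ as we wish. The choice $f=J(\nu)^{-1}f_3$ gives the assertion. □

### 4.3. Proof of Theorem 4.1

We first describe a procedure of fixed level $\kappa$, which uses the first $\kappa$ rules. All estimates in Steps 1–3 are uniform over $\kappa$-regular pairs $(\mathbb M,\theta)$, where $\theta$ is the true parameter. Constants may depend on $\kappa$. Steps 1 and 2 use fractions of the observations and calls smaller than half of every $1-\gamma$ and $1-\sum_jw_j$ among these rules.

*Step 1: Localization.* Apply Lemma 4.2 to the coordinates of $u_\kappa$. By (18), with probability tending to one we obtain a bounded vector function $F$ such that

$$
|\theta'-\theta|/(2\kappa)\le|P_{\theta'}F-P_\theta F|\le C|\theta'-\theta|\quad\text{for all }\theta'.
$$

We use stages $j=0,\dots,j_*$. At stage $j$ we have a ball of radius $\varrho_j=2^{-j}\operatorname{diam}\Theta$ that should contain $\theta$. Take a $c\varrho_j$-net of its intersection with $\Theta$, with a bounded number of points, where $c=1/(4\kappa(C+2))$. At each net point $\theta'$, estimate $P_{\theta'}F-P_\theta F$ from $\lceil C'4^j(j_*-j+1)^2\rceil$ calls and equally many fresh observations. The next center is the point with the smallest estimated norm.

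If all errors are at most $c\varrho_j$, this center is within $2\kappa(C+2)c\varrho_j=\varrho_{j+1}$ of $\theta$. For large $C'$, Chebyshev's inequality and $\sum_ii^{-2}<\infty$ bound the total failure probability by $1/(4\kappa)$. The total number of draws is $O(4^{j_*})$, so we can take $4^{j_*}$ of order $n$. The last center $\check\theta$ satisfies

$$
|\check\theta-\theta|\le C_\kappa/\sqrt n\tag{21}
$$

outside an event of probability at most $1/(4\kappa)+o(1)$.

*Step 2: Choice of a rule.* By Lemma 4.2, estimate $A_\alpha(\check\theta)$ and $W_\alpha(\check\theta)$ for the first $\kappa$ rules, to an accuracy $\eta$ chosen below. Among the rules with $\|\widehat A_\alpha-\mathrm{Id}\|\le1/2$, choose one of least estimated cost. If there is none, return $\check\theta$.

Suppose that some of the $\kappa$ rules have $\|A_\alpha(\theta)-\mathrm{Id}\|\le1/4$, and let $R_\kappa$ be their least cost at $\theta$. By Lemma A.1, the functions (20) are equicontinuous in $\theta$. Hence, when Steps 1 and 2 succeed and $\eta$ is small, a rule $\alpha$ is chosen, and it satisfies

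$$
\|\widehat A_\alpha^{-1}\|\le2,\qquad\|\widehat A_\alpha^{-1}\|^2W_\alpha(\check\theta)\le R_\kappa+O(\eta)+o(1).\tag{22}
$$

*Step 3: Correction.* Take $\operatorname{Poi}(\gamma n)$ fresh observations, with counts $N_x'$. Make $\operatorname{Poi}(w_0m)$ calls at $\check\theta$, with counts $N_x''$, and $\operatorname{Poi}(w_jm)$ calls at $t_j$, with counts $N_{xj}$. Put $N_{x0}=N_x'+N_x''$ and $N_x=(N_{x0},\dots,N_{xq})$. Define

$$
\Psi=\sum_{x:N_{x0}\ge1}f(N_x-\mathbf e_0)\Big(\frac{N_x'}{\gamma n}-\frac{N_x''}{w_0m}\Big),\qquad\widehat\theta_n=\check\theta+\widehat A_\alpha^{-1}\Psi.\tag{23}
$$

If the remaining observations or calls do not suffice, return $\check\theta$. This has vanishing probability, and we analyze (23) with an unlimited supply.

Condition on successful Steps 1 and 2. The summands in (23) are independent. Write $p=P_\theta(x)$, $\check p=P_{\check\theta}(x)$ and $\Lambda=EN_{x0}=\gamma np+w_0m\check p$. By (21), uniformly in $x$,

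$$
p/\check p=1+O(n^{-1/2}),\qquad\Lambda=(1+o(1))\,w_0^+m\check p.
$$

Given $N_x$, the count $N_x'$ is binomial with parameters $N_{x0}$ and $\gamma np/\Lambda$. The last factor of the summand therefore has conditional mean $N_{x0}(p-\check p)/\Lambda$ and conditional variance

$$
(1+o(1))\,\frac{N_{x0}}\Lambda\,\check p\,\Big(\frac1{\gamma n}+\frac1{w_0m}\Big).
$$

We use the Poisson identity $E[N_{x0}\phi(N_x-\mathbf e_0)]=\Lambda E\phi(N_x)$. With Lemma A.1, it gives

$$
E\Psi=\sum_x(p-\check p)Ef(N_x)=A_\alpha(\check\theta)(\theta-\check\theta)+o(n^{-1/2}).\tag{24}
$$

By the same identity, the expected conditional variances of the summands add up to $(W_\alpha(\check\theta)+o(1))/n$.

The variances of their conditional means add up to $\sum_x(p-\check p)^2v_x$, where $v_x$ is the total variance of $N_{x0}f(N_x-\mathbf e_0)/\Lambda$. We have $v_x\le C(1+1/\Lambda)$, and $v_x\to0$ as $\Lambda\to\infty$. Separating $m\check p\le T$ from $m\check p>T$ shows that $\max_x\check pv_x\to0$. This sum is thus $o(1/n)$, and

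$$
nE|\Psi-E\Psi|^2=W_\alpha(\check\theta)+o(1).\tag{25}
$$

Let $\xi=\sqrt n\,\widehat A_\alpha^{-1}(\Psi-E\Psi)$ if Steps 1 and 2 succeed, and $\xi=0$ otherwise. On success, (21) and (24) give $|\sqrt n(\widehat\theta_n-\theta)-\xi|\le2\eta C_\kappa+o(1)$. Choose $\eta$ small. By (22) and (25), there is an $n_\kappa$ such that, for $n\ge n_\kappa$ and every $\kappa$-regular pair for which $R_\kappa$ is defined, we have unconditionally

$$
E\xi=0,\qquad E|\xi|^2\le R_\kappa+\frac1\kappa,\qquad\Pr\Big(|\sqrt n(\widehat\theta_n-\theta)-\xi|>\frac1\kappa\Big)\le\frac1\kappa.\tag{26}
$$

*Step 4: Increasing the level.* The numbers $n_\kappa$ do not depend on the model, and we take them strictly increasing. For sample size $n$, use the largest level $\kappa$ with $n_\kappa\le n$. Lemmas 4.3 and 4.4 turn (26) into (17).

Finally, apply (17) to nearly worst sequences $(z_n,\sigma_n)$ in (5). This gives $\operatorname{Risk}(\widehat\theta)\le R$, and Theorem 3.1 gives equality. □

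## 5. ON ASYMPTOTIC EQUIVALENCE WITH THE MAXIMUM LIKELIHOOD ESTIMATE

Let $\widehat\theta_{n,\mathrm{ML}}$ be the MLE computed with full knowledge of the simulator's probabilities. We say that a procedure *reproduces the MLE* if $\sqrt n(\widehat\theta_n-\widehat\theta_{n,\mathrm{ML}})\to0$ in probability, uniformly over $\sigma$ and bounded $z$ in (5). Define the *missing Fisher information* by

$$
\Delta_n=\min_{c\in\mathbb R^d}\sum_xP_{\theta_o}(x)\,e^{-mP_{\theta_o}(x)}\,|s_x-c|^2.\tag{27}
$$

It measures how much the score varies over the categories that $m$ calls are likely to miss.

**Theorem 5.1.** Let $(\mathbb M_n)$ be smooth, with a profile satisfying (4). Some procedure reproduces the MLE if and only if $n/m\to0$ and $\Delta_n\to0$. In that case the procedure of Theorem 4.1 does so.

P r o o f. By (4), $I$ is nonsingular. We have $\Delta_n\to\min_cE[e^{-\lambda}|s-c|^2]$. Hence $\Delta_n\to0$ exactly when $s$ is almost surely constant on $\{\lambda<\infty\}$.

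Suppose that the MLE is reproduced. Its risk is $\operatorname{tr}I^{-1}$ by Lemma A.2, so Theorem 3.1 gives $R\le\operatorname{tr}I^{-1}$. Since

$$
\mathcal I(\mu)\preceq\big(I-M(\mu+\rho\delta_{\theta_o})\big)/(1+\rho),
$$

we must have $\rho=0$ and $\inf_\mu\operatorname{tr}M(\mu)=0$. The match list is empty with probability at least $e^{-C_o\lambda}$. Therefore $\operatorname{tr}M(\mu)\ge\min_cE[e^{-C_o\lambda}|s-c|^2]$ for every $\mu$, and $s$ is constant on $\{\lambda<\infty\}$.

Conversely, the two conditions give $M=0$ and $R=\operatorname{tr}I^{-1}$. Take any smooth sequence with profile $G$ and any $\theta_n\to\theta_o$. Let $S_n$ be the normalized score sum of Lemma A.2, and let $(\xi,S)$ be a subsequential limit in law of $(\sqrt n(\widehat\theta_n-\theta_n),S_n)$. By (17), $E|\xi|^2\le\operatorname{tr}I^{-1}$.

Changing the true parameter to $\theta_n+h/\sqrt n$ affects only the likelihood of the observations. As in Section 3.4, the likelihood ratios are bounded in $L^2$, and they converge jointly in law to $\exp(h^TS-h^TIh/2)$. Applying (17) at these parameters gives

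$$
E\big[(\xi-h)\exp(h^TS-h^TIh/2)\big]=0\quad\text{for all }h.
$$

Differentiation at $h=0$ yields $E[\xi S^T]=\mathrm{Id}$. Hence $E|\xi-I^{-1}S|^2=E|\xi|^2-\operatorname{tr}I^{-1}\le0$. Lemma A.2 completes the proof. □

Since $\Delta_n\le L^2k/m$, a budget with $m/(n+k)\to\infty$ suffices. For comparison, consider the estimate of [3] with exact model probabilities. For $0<\pi<1$ and $\bar P=\pi P+(1-\pi)Q$, let

$$
D_{\mathrm{JS}}(P,Q)=\pi D_{\mathrm{KL}}(P,\bar P)+(1-\pi)D_{\mathrm{KL}}(Q,\bar P).
$$

Let $\widehat\theta_{n,\mathrm{JS}}$ minimize $D_{\mathrm{JS}}(\widehat P_n,P_\theta)$, where $\widehat P_n$ is the empirical distribution. The next proof uses the standard expansion of a disparity, cf. [12].

**Proposition 5.2.** Under the assumptions of Theorem 4.1, if $k=o(\sqrt n)$, then $\sqrt n(\widehat\theta_{n,\mathrm{JS}}-\widehat\theta_{n,\mathrm{ML}})\to0$ in probability.

P r o o f. Pearson's divergence satisfies $E\chi^2(\widehat P_n,P_{\theta_n})=(k-1)/n$. By [3, Eqs. (15) and (31)] and $D_{\mathrm{KL}}\le\chi^2$, we have $\pi(1-\pi)V^2/2\le D_{\mathrm{JS}}\le\chi^2$. These facts and (4) give consistency. With $\delta_x=\widehat P_n(x)/P_\theta(x)-1$,

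$$
\nabla_\theta D_{\mathrm{JS}}(\widehat P_n,P_\theta)=-(1-\pi)\sum_x\nabla P_\theta(x)\ln(1+\pi\delta_x).\tag{28}
$$

For $\delta\ge-1$ we have $|\ln(1+\pi\delta)-\pi\delta|\le C\delta^2$. Thus, at an interior minimizer $\theta$,

$$
|\widehat P_n\nabla\ln P_\theta|\le C\chi^2(\widehat P_n,P_\theta)=O_P(k/n)+O(|\theta-\theta_n|^2).
$$

Now Lemma A.2 applies. □

Example 6.3 shows that the condition $k=o(\sqrt n)$ cannot be relaxed in general.

## 6. THREE EXAMPLES

**Example 6.1 (Calls at the true parameter).** Let $k$ be even and $P_\theta(x)=(1+\theta s_x)/k$, with $s_x=1$ on half of the alphabet and $s_x=-1$ on the rest. Let $\Theta=[-c,c]$ with $0<c<1$, let $\theta_o=0$, and suppose that $m/k\to\lambda\in(0,\infty)$. Then $I=1$, (4) holds, and Bayes' formula gives

$$
\bar s=\tanh\Big(\sum_{t\in\Pi}\operatorname{artanh}t-\lambda\int t\,\nu(dt)\Big).
$$

In particular $\mathcal I(\delta_0)=0$. By Theorem 3.1, every procedure whose design converges to $\delta_0$ has infinite risk. By Theorem 4.1, the optimal risk is finite.

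As $\lambda\to0$, lists with one point dominate, and $J(\nu)=\lambda\int t^2\nu(dt)+O(\lambda^2)$ uniformly over bounded masses. Hence

$$
1/R=\lambda c^2\big(\sqrt{1+\rho}-\sqrt\rho\big)^2+O(\lambda^2).
$$

The leading term is attained by making the fraction $\sqrt{\rho(1+\rho)}-\rho$ of the calls at the true parameter. The remaining calls, always more than half, are made at the endpoints of $\Theta$.

**Example 6.2 (Multivariate Bernoulli distribution).** Let the output consist of $d+d'$ independent bits, as in [3, Section 7]. The first $d$ have success probabilities $\theta_1,\dots,\theta_d$, with $\Theta\subset(0,1)^d$. The others have a fixed success probability $p\in(0,1)$, $p\ne1/2$, and $d'\to\infty$. Let $H(p)$ be the binary entropy and $\varsigma^2=p(1-p)\ln^2(p/(1-p))$. Suppose that, for some $y\in\mathbb R$,

$$
\ln m=d'H(p)+y\varsigma\sqrt{d'}+o(\sqrt{d'}).
$$

Let $\Phi$ be the standard normal distribution function. By the central limit theorem for $\ln P_{\theta_o}(X)$, the profile has $\lambda=\infty$ with probability $\Phi(y)$ and $\lambda=0$ otherwise, independently of $r$. Thus (4) holds, $J(\nu)=\Phi(y)I$, and

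$$
R=\frac{1+\rho}{\Phi(y)}\sum_{j=1}^d\theta_{o,j}(1-\theta_{o,j}).
$$

For methods that treat the strings as categories, the critical budget is therefore the exponential of the entropy. This is exponentially smaller than the size of the alphabet.

**Example 6.3 (Fragile sites).** Take the model of [3, Example 4.4] with $k_1=k-1\ge2$. It gives probability $\theta/k_1$ to each of the first $k_1$ categories and $1-\theta$ to the last. Let $\Theta=[1/8,1/2]$ and $\theta_o=1/4$. The score is constant on the first $k_1$ categories, and the last category ensures (4). By Theorem 5.1, applied along subsequences, the MLE is reproduced whenever $n/m\to0$, however large $k$ is.

In contrast, there is a $c>0$ such that, for all large $n$ and all $k\ge3$,

$$
\Pr\big(\widehat\theta_{n,\mathrm{ML}}-\widehat\theta_{n,\mathrm{JS}}\ge c\min\{k/n,1\}\big)\ge c.\tag{29}
$$

To see this, let $\widehat p$ be the observed frequency of the first $k_1$ categories. With probability tending to one it is near $1/4$ and equals the MLE. The criterion $D(\theta)=D_{\mathrm{JS}}(\widehat P_n,P_\theta)$ satisfies $0\le D''\le1/\theta+1/(1-\theta)\le10$. At $\theta=\widehat p$ we have $\delta_k=0$ and $\sum_{x\le k_1}\delta_x=0$. Hence (28) gives

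$$
D'(\widehat p)=\frac{1-\pi}{k_1}\sum_{x\le k_1}\big(\pi\delta_x-\ln(1+\pi\delta_x)\big)\ge\frac{c'}{k_1}\sum_{x\le k_1}\min\{\delta_x^2,1\}.
$$

When this is positive, the minimizer is at most $\max\{1/8,\widehat p-D'(\widehat p)/10\}$.

Condition on $\widehat p$ and put $\bar n=n\widehat p/k_1$. If $\bar n\le1/2$, at least half of the $\delta_x$ equal $-1$. Otherwise binomial moments give $E\delta_x^2\ge1/(2\bar n)$ and $E\delta_x^4\le5/\bar n^2$. By the Paley–Zygmund inequality, $\delta_x^2\ge1/(4\bar n)$ with probability at least $1/80$. So, with probability at least $1/160$, this holds for a fraction at least $1/160$ of the $k_1$ categories. This proves (29).

Thus minimum JSD is not equivalent to the MLE here unless $k=o(\sqrt n)$, and it is inconsistent when $k$ is of order $n$ or larger.

## 7. DISCUSSION

Under smoothness and (4), formula (1) gives the exact price of an implicit categorical likelihood. It separates two effects of rare categories. The bias in Example 6.3 belongs to the criterion and can be removed. The information lost in passing from a category to its match list cannot be recovered by any choice of calls or estimator.

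The bound concerns categories whose names carry no information. A method that uses known structure, such as the coordinates in Example 6.2, can do better. We have not treated control of the simulator's random seeds, unbounded scores, growing $d$, or the regime $n/m\to\infty$. The procedure in Section 4 proves attainability, but its level may increase very slowly, and we make no claim about its performance at moderate sample sizes.

## A. APPENDIX: AUXILIARIES ON POISSON COUNTS AND LIKELIHOOD EQUATIONS

### A.1. Poisson smoothing

**Lemma A.1.** Let $f\in\mathcal C_q$, let $w$ have positive coordinates, and let $N_j\sim\operatorname{Poi}(w_jy_j)$ be independent. Write $wy$ for the coordinatewise product.

(a) $f(y')-f(y)\to0$ uniformly as $|y'-y|_1/(1+|y|_1)\to0$.

(b) $E|f(N)-f(wy)|^2\to0$ as $|y|_1\to\infty$.

(c) $\mathsf P_w$ maps $\mathcal C_q$ into itself and has dense range.

P r o o f. The points $y/(1+|y|_1)$ and $y'/(1+|y'|_1)$ are at distance at most $2|y'-y|_1/(1+|y|_1)$. This gives (a). Part (b) follows from (a) and $E|N-wy|_1\le\sqrt{q|wy|_1}$.

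Let $C_0\subset\mathcal C_q$ be the continuous functions vanishing at infinity. The space $\mathcal C_q$ is invariant under positive coordinate scalings. By (b), $\mathsf P_wf-f(w\,\cdot)\in C_0$, so $\mathsf P_wf\in\mathcal C_q$. Given $\psi\in\mathcal C_q$, the choice $f=\psi(\cdot/w)$ gives $\psi-\mathsf P_wf\in C_0$. It remains to approximate the functions in $C_0$.

Functions $f$ supported near one lattice point show that the range contains $y^je^{-w\cdot y}$ for every multi-index $j$. Suppose that a finite signed measure annihilates all of these. Its Laplace transform is analytic on $(0,\infty)^q$, and all its derivatives vanish at $w$. The transform, and hence the measure, is zero. The Hahn–Banach and Riesz representation theorems give (c). □

### A.2. Approximate roots of the likelihood equation

**Lemma A.2.** Under the assumptions of Theorem 4.1, let $S_n=\sqrt n\,\widehat P_n\nabla\ln P_{\theta_n}$. Then $S_n\to N(0,I)$ in law. Suppose that $\tilde\theta_n\to\theta_o$ in probability and

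$$
\widehat P_n\nabla\ln P_{\tilde\theta_n}=o_P\big(n^{-1/2}+|\tilde\theta_n-\theta_n|\big).
$$

Then $\sqrt n(\tilde\theta_n-\theta_n)=I^{-1}S_n+o_P(1)$. This holds in particular for the MLE.

P r o o f. The first statement is the central limit theorem for bounded arrays. The scores are uniformly Lipschitz in $\theta$. The bracketing inequality [17, Example 19.7 and Corollary 19.35] therefore gives, with a constant independent of the alphabet,

$$
E\sup_{|\theta-\theta_n|\le\eta}\big|\sqrt n(\widehat P_n-P_{\theta_n})(\nabla\ln P_\theta-\nabla\ln P_{\theta_n})\big|\le C\eta.
$$

Also $P_{\theta_n}\nabla\ln P_\theta=(P_{\theta_n}-P_\theta)\nabla\ln P_\theta=-(I+o(1))(\theta-\theta_n)$ as $n\to\infty$ and $\theta\to\theta_o$. Substituting $\tilde\theta_n$ gives

$$
(I+o_P(1))\sqrt n(\tilde\theta_n-\theta_n)=S_n+o_P(1),
$$

and $I$ is nonsingular by (4).

Finally, by equicontinuity, $\widehat P_n\ln(P_\theta/P_{\theta_o})$ converges uniformly in probability to $E\ln r(\theta)$. Since $Er(\theta)=1$, Jensen's inequality and (4) show that this limit is negative for $\theta\ne\theta_o$. The MLE is thus consistent, and it solves the likelihood equation with probability tending to one. □
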